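\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fid}{\mathrm{Fid}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|\mathrm{#1}\rangle}

\begin{document}

\title{Approximating Large Frequency Moments with\\ Quantum Memory and Many Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stream of elements of $\{1,\dots,n\}$ in which $i$ occurs $f_i$ times, the $k$-th frequency moment is $F_k=\sum_i f_i^k$. For $k\ge3$, the pick-and-drop sampling of Braverman and Ostrovsky approximates $F_k$ in one pass with $\tilde O(n^{1-2/k})$ bits. We show that quantum memory and $n^{o(1)}$ passes together do not lower this exponent. For every constant $k>2$, a quantum algorithm that approximates $F_k$ within a constant factor in $P$ passes over an insertion-only stream, given in worst-case order, needs
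\[
\Omega\left(\frac{n^{1-2/k}}{P^3\log^3 n}+\frac{n^{1-3/k}}{P^2}\right)
\]
qubits. The same holds for finding a heavy element. The bound that follows from the published work on set disjointness is $\Omega(n^{1-3/k}/P^3)$. The usual hard input cannot give our first term: a quantum form of pick-and-drop sampling solves it with $\tilde O(1+n^{1-3/k}/P^2)$ qubits. We use instead a heavy element whose occurrences have random gaps at every scale.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_m$ be a stream of elements of $[n]=\{1,\dots,n\}$. Its frequencies and its $k$-th \emph{frequency moment} are
\[
f_i=|\{j:x_j=i\}|,\qquad F_k=\sum_{i=1}^n f_i^k .
\]
As in \cite{BO}, we call $i$ \emph{heavy} if $f_i^k>100\sum_{j\ne i}f_j^k$. Throughout, $k>2$ is a constant and $\tilde O$ hides polylogarithmic factors. The bounds quoted below are for constant error and $m$ polynomial in $n$.

Alon, Matias and Szegedy \cite{AMS} asked how much memory is needed to approximate $F_k$, and for classical algorithms the answer is known. Indyk and Woodruff \cite{IW} obtained $\tilde O(n^{1-2/k})$ bits. For $k\ge3$, Braverman and Ostrovsky \cite{BO} used pick-and-drop sampling to find a heavy element with $O(n^{1-2/k}\log n)$ bits, and to approximate $F_k$ at the cost of one more iterated logarithm. Braverman, Katzman, Seidell and Vorsanger \cite{BKSV} reached $O(n^{1-2/k})$ bits for $k>3$. With $P$ passes, $\Omega(n^{1-2/k}/P)$ bits are necessary, by a reduction from multiparty set disjointness \cite{BJKS,CKS,Gro}.

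These lower bounds do not apply to quantum memory, which gives exponential savings for some other streaming problems \cite{KPV}. Montanaro \cite{Mon} gave quantum multi-pass algorithms and lower bounds for $F_0$, $F_2$ and $F_\infty$. For $k\ge3$, Hamoudi and Magniez \cite{HM} approximate $F_k$ in $P$ passes with
\begin{equation}\label{eq:HM}
\tilde O(1+n^{1-2/k}/P^2)
\end{equation}
qubits. The closest lower bound is due to Jain, Radhakrishnan and Sen \cite[Result 3]{JRS}: a quantum protocol for multiparty promise disjointness with $q$ messages sends $\Omega(n/q^2)$ qubits. With $q=\Theta(n^{1/k}P)$, this gives $\Omega(n^{1-3/k}/P^3)$ qubits of memory. It leaves a polynomial gap for every $k$, and says nothing when $k\le3$.

We prove that a $P$-pass algorithm with $S$ qubits that approximates $F_k$ within a constant factor, or finds a heavy element, on all insertion-only streams satisfies
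\begin{equation}\label{eq:main}
S=\Omega\left(\frac{n^{1-2/k}}{P^3\log^3n}\right)\qquad\text{and}\qquad S=\Omega\left(\frac{n^{1-3/k}}{P^2}\right)
\end{equation}
(Theorem \ref{thm:main}). The first bound is our main result. It shows that quantum memory and polylogarithmically many passes improve the classical one-pass bounds of \cite{BO} by at most a polylogarithmic factor. The second shows that $P^2$ in \eqref{eq:HM} cannot be replaced by a fixed higher power for all $k$. We do not prove that \eqref{eq:HM} is optimal for every $P$. Up to logarithms, a factor of $\min\{P,n^{1/k}\}$ remains.

Our model is as follows. On reading an element, the algorithm applies an arbitrary quantum channel to its $S\ge1$ qubits, so it may measure, discard and toss coins. The channel may depend on the element, its position, the pass, $n$ and $m$. Each pass runs forward or backward, as fixed in advance. The output is obtained by measuring the memory at the end.

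\subsection*{Overview of Main Ideas}

Braverman and Ostrovsky introduce their method on a promise problem. The stream is a matrix with $r\approx n^{1/k}$ rows of length $t\le n/r$. Either all entries are distinct, or one element $z$ occurs once in every row. Their algorithm picks about a $1/r$ fraction of each row, and drops a sample if the next row does not contain it. It stores about $t/r$ elements.

A quantum algorithm can pick each element with \emph{amplitude} $1/r$. The amplitudes of $z$ add up over the rows, while only about $t/r^2$ elements are stored (Theorem \ref{thm:example}). So this input is too easy. The algorithm relies, however, on $z$ never missing a row. To survive a gap of $\ell$ rows it must hold every sample $\ell$ times longer. We therefore plant $z$ in a random set $T$ of rows with gaps of length about $2^j$ at rate about $2^{-j}/\log r$, for every $j$.

To analyze several passes, give each row to a player. Any interval of players sends out only $S$ qubits per pass. Hence the players of the interval can nearly imitate one typical occurrence of $z$ by a unitary on their own registers. This is the local transition used in \cite{JRS}. The longer the interval, the better the imitation. But long intervals overlap, their unitaries do not commute, and we know how each of them acts on only one vector.

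We apply the corrections for all dyadic intervals in nested order. One corrected pass then becomes a long word of unitaries. In this word, the letters that belong to one row would nearly cancel if they were adjacent. We choose both $T$ and the corrections by a random path through the word, which sometimes jumps from a letter straight to the next letter of the same row. A martingale argument shows that the average state can hardly tell a jump from the stretch that it skips. So the letters can be treated as adjacent after all. The argument holds even if the state already depends on the whole path, and this is why it can be repeated in every pass.

Classical lower bounds have planted the heavy element in a subset of the players \cite{KPW,LZ} and have used many scales at once \cite{BZ}. Our second bound charges each message its conditional mutual information, as in \cite{Tou,BGKMT}. For two-party disjointness, \cite{BGKMT} obtained the corresponding dependence on the number of rounds, up to logarithms, by a different argument.

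\section{Planting with Gaps}\label{sec:gaps}

Let $r=2^L$ with $L\ge1$. Let $X$ be an $r\times N$ matrix of independent bits, each equal to $1$ with probability $1/r$. We view the row $X_i$ as a subset of $[N]$. For $z\in[N]$ and $T\subseteq[r]$, let $X^{z,T}$ be obtained by adding $z$ to every row in $T$.

A \emph{row algorithm} has a memory $M$ of $S$ qubits, initially $|0\rangle$, and makes $P$ forward or backward passes over the rows. At row $i$ of pass $p$ it applies to $M$ a channel that depends on $p$, $i$ and the whole row. Let $\rho$ and $\rho^{z,T}$ be the final states of $M$ on inputs $X$ and $X^{z,T}$, averaged over $X$. Below, $z$ is uniform in $[N]$ and $C$ denotes absolute constants.

We write $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for fidelity, $D$ for relative entropy and $I$ for mutual information, with natural logarithms. Besides the chain rule and monotonicity under channels, we use the following standard facts \cite{Wat}.
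\begin{enumerate}
\item[(Q1)] (Uhlmann) If unit vectors $\psi,\psi'$ on $AB$ have marginals $\rho,\sigma$ on $B$, then $\Fid(\rho,\sigma)$ is the maximum of $|\ip{\psi'}{Z\psi}|$ over contractions $Z$ on $A$. A unitary attains it.
\item[(Q2)] We have $2(1-\Fid(\rho,\sigma))\le D(\sigma\|\rho)$. The acceptance probabilities of a test on $\rho$ and $\sigma$ differ by at most $\sqrt{2(1-\Fid(\rho,\sigma))}$.
\item[(Q3)] If $Y$ is classical, then $I(Y;B)=\sum_y\Pr(Y=y)D(\rho_B^y\|\rho_B)$ and $I(Y;M\mid B)\le2S$. If $Y$ has independent coordinates $Y_a$, then $\sum_aI(Y_a;B)\le I(Y;B)$.
\end{enumerate}

\begin{theorem}\label{thm:gaps}
There is a random set $T\subseteq[r]$, whose distribution depends only on $r$, such that $\Pr(|T|\ge r/2)\ge0.99$ and every row algorithm satisfies
\[
\E_{z,T}\big[1-\Fid(\rho,\rho^{z,T})\big]\le C\,(PL)^{3/2}\,r\sqrt{S/N}.
\]
\end{theorem}

\begin{proof}
By inserting idle passes, which at most doubles $P$, we may assume that odd passes run forward and even passes run backward.

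We first make the computation unitary. Let the register $A_i$ hold $\sum_x\sqrt{\Pr(X_i=x)}\,|x\rangle$ and $P$ blank ancillas, and let $\psi$ be the initial vector of $MA_1\cdots A_r$. Fix $z$. The unitary $U^0_{p,i}$ on $MA_i$ is controlled by $x$, and implements the channel for row $x$ using the $p$-th ancilla. The unitary $U^1_{p,i}$ does the same for $x\cup\{z\}$. Let $U_p^T$ be the product of these unitaries along pass $p$, with superscript $1$ exactly for $i\in T$. Put
\[
\psi_p^T=U_p^T\cdots U_1^T\psi,\qquad V_p=U_p^\emptyset\cdots U_1^\emptyset .
\]
Then $\psi_P^\emptyset$ and $\psi_P^T$ purify $\rho$ and $\rho^{z,T}$.

Take $T$, $W_p$ and $\phi_p$ from Lemma \ref{lem:pass}. We have $\phi_0=\psi$, and by (Q1),
\[
|\ip{\psi}{\phi_P}|=|\ip{W_P\psi_P^\emptyset}{\psi_P^T}|\le\Fid(\rho,\rho^{z,T}).
\]
Summing \eqref{eq:pass} over $p$ proves the theorem.
\end{proof}

\begin{lemma}\label{lem:pass}
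There is a random variable $\Gamma$, independent of $z$ and with distribution depending only on $r$, that determines a set $T$ with $\Pr(|T|\ge r/2)\ge0.99$ and has the following property. There are unitaries $W_p=W_p(z,\Gamma)$ on $A_1\cdots A_r$, with $W_0=1$, such that the vectors $\phi_p=V_p^{-1}W_p^{-1}\psi_p^T$ satisfy
\begin{equation}\label{eq:pass}
\big|\E_{z,\Gamma}\ip{\psi}{\phi_{p-1}-\phi_p}\big|\le C\,L^{3/2}\,r\sqrt{PS/N}\qquad(1\le p\le P).
\end{equation}
\end{lemma}

The rest of this section proves the lemma.

\subsection{The random path}

For $0\le j\le L$, divide $[r]$ into consecutive \emph{blocks of level $j$}, each of size $2^j$. We assign to each block a word whose letters are pairs $(i,c)$. The word of $\{i\}$ is the single letter $(i,0)$. If $J$ has level $j\ge1$, left half $J'$ and right half $J''$, then
\[
\mathrm{word}(J)=\big((i,-j)\big)_{i\in J}\ \ \mathrm{word}(J')\ \ \mathrm{word}(J'')\ \ \big((i,j)\big)_{i\in J}.
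\]
The word of $[r]$ has $R=(2L+1)r$ letters, which we identify with their positions $1,\dots,R$. The letters of row $i$ occur in the order $(i,-L),\dots,(i,L)$. A pair $((i,c),(i,c+1))$ is a \emph{shortcut} of level $\max\{|c|,|c+1|\}$. So row $i$ has two shortcuts of each level $j\ge1$, and both lie in the word of its block of level $j$. Put $\gamma=1/(200L)$.

\begin{fact}\label{fact:path}
There is an increasing Markov chain $\Gamma$ from $0$ to $R+1$ that visits every letter with probability exactly $199/200$, and takes every shortcut of level $j$ as a step with probability at least $\gamma2^{-j}$.
\end{fact}

\begin{proof}
A pair $(s,u)$ \emph{covers} the positions strictly between $s$ and $u$, and is \emph{long} if $u\ge s+2$. Give each long shortcut of level $j$ the weight $\gamma2^{-j}$. A letter lies in the word of at most one block of level $j$, and the shortcuts of one row cover disjoint sets. So a letter is covered by at most $2^j$ shortcuts of level $j$, and by total weight at most $\gamma L=1/200$. For each letter $s$, increase the weight of $(s-1,s+1)$ until $s$ is covered by weight exactly $1/200$.

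A long pair that crosses the cut between $s$ and $s+1$ covers $s$ or $s+1$. Such pairs therefore have total weight at most $0.01$. For $0\le s\le R$, give $(s,s+1)$ the weight that brings the total across this cut to $1$. This weight is at least $0.99$, which takes care of the shortcuts that are not long.

Now weight $1$ leaves $0$, and weight $199/200$ enters and leaves each letter. Let the chain leave each position along a pair chosen in proportion to its weight. By induction on the position, every pair is used with probability equal to its weight.
\end{proof}

We define
\[
T=\{i:(i,0)\in\Gamma\}.
\]
Since $\E(r-|T|)=r/200$, Markov's inequality gives $\Pr(|T|\ge r/2)\ge0.99$.

\begin{lemma}\label{lem:mart}
Let $h_1,\dots,h_R$ be fixed unitaries, and let $\phi$ be a unit vector that depends arbitrarily on $\Gamma$. Let $\phi^{(s)}$ be obtained from $\phi$ by applying, in increasing order, the $h_u$ with $u\in\Gamma$ and $1\le u<s$. Put $\mu_s=\E[\phi^{(s)}\mid s\in\Gamma]$, and let $\pi_{s,u}$ be the probability that $\Gamma$ steps from $s$ to $u$. Then
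\begin{equation}\label{eq:tele}
\E[\phi-\phi^{(R+1)}]=\frac{199}{200}\sum_{s=1}^R(1-h_s)\mu_s,
\end{equation}
\begin{equation}\label{eq:energy}
\sum_{1\le s<u\le R}\pi_{s,u}\|h_s\mu_s-\mu_u\|^2\le4 .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\phi^{(s)}-\phi^{(s+1)}$ equals $(1-h_s)\phi^{(s)}$ if $s\in\Gamma$, and is zero otherwise. This gives \eqref{eq:tele}.

For a step $e=(s,u)$ of positive probability, put $\nu_e=\E[\phi^{(u)}\mid e]$. Given $s\in\Gamma$, the part $\Gamma'$ of the path up to $s$ is independent of the next step. Also $h_s\phi^{(s)}=H(\Gamma')\phi$ for a unitary $H(\Gamma')$, and this vector equals $\phi^{(u)}$ if $e$ is taken. Hence
\[
\nu_e-h_s\mu_s=\E\Big[H(\Gamma')\big(\E[\phi\mid\Gamma',e]-\E[\phi\mid\Gamma']\big)\ \Big|\ s\in\Gamma\Big].
\]
By convexity,
\[
\pi_{s,u}\|\nu_e-h_s\mu_s\|^2\le\sum_{\Gamma'}\Pr(\Gamma\text{ begins with }\Gamma',e)\,\big\|\E[\phi\mid\Gamma',e]-\E[\phi\mid\Gamma']\big\|^2 .
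\]
The differences on the right are increments of the martingale obtained from $\phi$ by revealing $\Gamma$ one step at a time. So the sum over all $e$ is at most $\E\|\phi\|^2=1$.

Similarly, $\phi^{(u)}$ is obtained from $\phi^{(R+1)}$ by a unitary that depends only on the part of $\Gamma$ from $u$ on. Given $u\in\Gamma$, that part is independent of the step entering $u$. Revealing $\Gamma$ from its end, and using the martingale of $\phi^{(R+1)}$, gives $\sum_e\pi_{s,u}\|\nu_e-\mu_u\|^2\le1$. The two bounds imply \eqref{eq:energy}.
\end{proof}

The reversed path is also a Markov chain, so the lemma holds when the word is read from right to left.

\subsection{Local corrections}

Let $J$ be the block of level $j$ that contains $i$, and write $A_J$ for the registers of its rows. Choose a unitary $Z^p_{i,j}$ on $A_J$ that minimizes
\[
\delta^p_{i,j}=\|\psi_p^{\{i\}}-Z^p_{i,j}\psi_p^\emptyset\| ,
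\]
with $Z^0_{i,j}=1$. These objects depend on $z$ but not on $\Gamma$. For numbers $y_1,\dots,y_r$ that depend on $z$, write $\|y_i\|_*=(\E_z\sum_iy_i^2)^{1/2}$. Put $\Delta=r\sqrt{2PS/N}$.

\begin{fact}\label{fact:info}
For all $p$ and $j$, we have $\|\delta^p_{i,j}\|_*\le2^{-j/2}\Delta$.
\end{fact}

\begin{proof}
Fix a block $J$ of level $j$, and let $B$ consist of all registers except $A_J$. Consider the run with $T=\emptyset$. The rows $X_J$ serve only as controls, so we may measure them at the start without changing the state of $B$.

Initially $I(X_J;B)=0$. In each pass, $M$ is handed to the rows of $J$ once and is returned once. Removing $M$ does not increase the information, and returning it adds at most $2S$. Unitaries on $B$ do not change it. So $I(X_J;B)\le2PS$ after pass $p$.

Let $i\in J$. Conditioned on $X_{i,z}=1$, an event of probability $1/r$, the state of $B$ is the marginal of $\psi_p^{\{i\}}$. By (Q1)--(Q3),
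\[
\sum_z\sum_{i\in J}(\delta^p_{i,j})^2\le r\sum_z\sum_{i\in J}I(X_{i,z};B)\le2rPS .
\]
Sum over the $r/2^j$ blocks and divide by $N$.
\end{proof}

We now define $W_p$. For $j\ge1$ put $w^p_{i,j}=(Z^p_{i,j-1})^{-1}Z^p_{i,j}$. For a block $J$ of level $j\ge1$, let $\Pi_J^p$ be the product of the $w^p_{i,j}$ over those $i\in J$ for which
\[
(i,-j)\in\Gamma\quad(p\text{ even}),\qquad\qquad(i,j)\in\Gamma\quad(p\text{ odd}).
\]
A factor acts earlier if its letter is farther from the middle of $\mathrm{word}(J)$. Define unitaries on $A_J$ by
\[
W^p_{\{i\}}=\begin{cases}Z^p_{i,0}&i\in T,\\ 1&i\notin T,\end{cases}\qquad\qquad W_J^p=W_{J'}^pW_{J''}^p\Pi_J^p ,
\]
and let $W_p=W^p_{[r]}$. Note that $W_0=1$.

\subsection{One corrected pass}

Fix $p$. We treat an odd $p$. For an even $p$, read the word from right to left and exchange the letters $(i,c)$ and $(i,-c)$. Define
\begin{align*}
g_{i,j}&=V_p^{-1}(Z^p_{i,j})^{-1}U_p^{\{i\}}Z^{p-1}_{i,j}V_{p-1}&&(0\le j\le L),\\
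a_{i,j}&=V_{p-1}^{-1}w^{p-1}_{i,j}V_{p-1},\qquad b_{i,j}=V_p^{-1}(w^p_{i,j})^{-1}V_p&&(1\le j\le L).
\end{align*}
These unitaries do not depend on $\Gamma$. Since $Z^p_{i,j}=Z^p_{i,j-1}w^p_{i,j}$, they satisfy
\begin{equation}\label{eq:nest}
g_{i,j}=b_{i,j}\,g_{i,j-1}\,a_{i,j}.
\end{equation}
Attach them to the letters by
\[
h_{(i,-j)}=a_{i,j},\qquad h_{(i,0)}=g_{i,0},\qquad h_{(i,j)}=b_{i,j}.
\]

\begin{fact}\label{fact:word}
The vector $\phi_p$ is obtained from $\phi_{p-1}$ by applying, in order, the $h_s$ for the letters $s\in\Gamma$.
\end{fact}

\begin{proof}
Let $U_J$ be the part of $U_p^T$ that visits $J$, and put $G_J=(W_J^p)^{-1}U_JW_J^{p-1}$. Operators on disjoint registers commute, so
\[
G_J=(\Pi_J^p)^{-1}\,G_{J''}\,G_{J'}\,\Pi_J^{p-1}.
\]
Thus $G_{[r]}=W_p^{-1}U_p^TW_{p-1}$ is a product of one operator $O_s$ per letter, in the order of the word. If $s\in\Gamma$, then $O_s$ is
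\[
w^{p-1}_{i,j},\qquad (Z^p_{i,0})^{-1}U^1_{p,i}Z^{p-1}_{i,0},\qquad (w^p_{i,j})^{-1}
\]
for $s=(i,-j)$, $(i,0)$, $(i,j)$ respectively. If $s\notin\Gamma$, then $O_s=U^0_{p,i}$ for $s=(i,0)$, and $O_s=1$ otherwise.

Let $Y_s$ be $V_{p-1}$ followed by the $U^0_{p,i}$ with $(i,0)\le s$. Then $Y_0=V_{p-1}$ and $Y_R=V_p$. So $V_p^{-1}G_{[r]}V_{p-1}$, which maps $\phi_{p-1}$ to $\phi_p$, is the ordered product of the factors $Y_s^{-1}O_sY_{s-1}$. This factor is $1$ if $s\notin\Gamma$. It is $h_s$ if $s\in\Gamma$, because an operator on $A_J$ commutes with the visits to the rows before and after $J$.
\end{proof}

For a unitary $h$ put $\epsilon(h)=\|h\psi-\psi\|=\|h^{-1}\psi-\psi\|$. Then
\begin{equation}\label{eq:eps}
|\ip{\psi}{(1-h)v}|\le\epsilon(h)\|v\|\qquad\text{for every v}.
\end{equation}
The definitions give $\epsilon(g_{i,j})\le\delta^{p-1}_{i,j}+\delta^p_{i,j}$ and $\epsilon(b_{i,j})\le\delta^p_{i,j-1}+\delta^p_{i,j}$. By Fact \ref{fact:info},
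\begin{equation}\label{eq:small}
\|\epsilon(g_{i,L})\|_*\le2\Delta/\sqrt r,\qquad\|\epsilon(g_{i,j-1})+\epsilon(b_{i,j})\|_*\le6\cdot2^{-j/2}\Delta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pass}]
For each $z$, apply Lemma \ref{lem:mart} with $\phi=\phi_{p-1}$. By Fact \ref{fact:word} and \eqref{eq:tele}, the left side of \eqref{eq:pass} is at most $\E_z\sum_i|\Lambda_i|$, where
\[
\Lambda_i=\sum_{c=-L}^L\ip{\psi}{(1-h_{(i,c)})\mu_{(i,c)}}.
\]
Put
\[
\kappa_{i,c}=\|h_{(i,c)}\mu_{(i,c)}-\mu_{(i,c+1)}\|,\qquad K_{i,j}=\sum_{c=-j}^{j-1}\kappa_{i,c}.
\]
By \eqref{eq:energy} and Fact \ref{fact:path}, $\sum_i(\kappa_{i,-j}^2+\kappa_{i,j-1}^2)\le4\cdot2^j/\gamma$ for each $z$ and each $j\ge1$. Therefore
\begin{equation}\label{eq:K}
\|K_{i,j}\|_*\le\sum_{j'=1}^j\sqrt{8\cdot2^{j'}/\gamma}\le10\sqrt{2^j/\gamma}.
\end{equation}

Fix $z$ and $i$, and omit $i$ from the notation. By \eqref{eq:nest},
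\[
1-g_j=(1-a_j)+(1-g_{j-1})a_j+(1-b_j)g_{j-1}a_j .
\]
Applying this to $\mu_{-j}$ gives
\begin{align*}
(1-g_j)\mu_{-j}={}&(1-g_{j-1})\mu_{-j+1}+(1-a_j)\mu_{-j}+(1-b_j)\mu_j\\
&+(1-g_{j-1})\,[\,a_j\mu_{-j}-\mu_{-j+1}\,]+(1-b_j)\,[\,g_{j-1}a_j\mu_{-j}-\mu_j\,].
\end{align*}
The first bracket has norm $\kappa_{-j}\le K_j$. The second also has norm at most $K_j$, by the triangle inequality, because $g_{j-1}a_j=h_{j-1}\cdots h_{-j}$. Take inner products with $\psi$ and sum over $j=1,\dots,L$. Using \eqref{eq:eps} and $\|\mu_{-L}\|\le1$, we obtain
\[
|\Lambda_i|\le\epsilon(g_{i,L})+\sum_{j=1}^L\big(\epsilon(g_{i,j-1})+\epsilon(b_{i,j})\big)K_{i,j}.
\]
By Cauchy--Schwarz, \eqref{eq:small} and \eqref{eq:K},
\[
\E_z\sum_i|\Lambda_i|\le2\Delta+60L\Delta/\sqrt\gamma\le CL^{3/2}\Delta .\qedhere
\]
\end{proof}

\section{Planting in Every Row}

When $T=[r]$, we obtain a better dependence on $P$ and a worse dependence on $r$.

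\begin{theorem}\label{thm:all}
Every row algorithm satisfies
\[
\E_z\big[1-\Fid(\rho,\rho^{z,[r]})\big]\le C\,P\,r^{3/2}\sqrt{S/N}.
\]
\end{theorem}

\begin{proof}
Fix $z$ and use the unitary form of the algorithm from Section \ref{sec:gaps}. Before the run, copy the columns $1,\dots,z-1$ of $X$ by controlled-NOT gates into a new register $A_0$, which is never touched again. This does not change the state of $M$.

At a moment between two visits, let $\psi^T$ be the current vector of the run with set $T$. With the contractions of Lemma \ref{lem:contr} below, put
\[
Z_i=Z(A_i;\psi^\emptyset,\psi^{\{i\}}),\qquad\Theta=\ip{\psi^{[r]}}{Z_1\cdots Z_r\psi^\emptyset}.
\]
Initially $\Theta=1$, by part (a) of the lemma. At the end $|\Theta|\le\Fid(\rho,\rho^{z,[r]})$, by (Q1).

Consider a visit to row $i$, with unitaries $U^0,U^1$, and mark the values after it by primes. By part (b), $Z_u'=Z_u$ for $u\ne i$, and these contractions commute with $U^0$ and $U^1$. Also by (b), the operator $\hat Z=Z(A_iM;\psi^\emptyset,\psi^{\{i\}})$ satisfies $\hat Z'U^0=U^1\hat Z$. Hence
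\begin{equation}\label{eq:step}
|\Theta-\Theta'|\le\|U^1Z_i\psi^\emptyset-Z_i'U^0\psi^\emptyset\|\le\|(Z_i-\hat Z)\psi^\emptyset\|+\|(Z_i'-\hat Z')U^0\psi^\emptyset\| .
\end{equation}

Let $B$ consist of the $A_u$ with $u\notin\{0,i\}$. By part (c), the square of the first term on the right is at most $Cd_z$, where $d_z=D_{MBA_0}-D_{BA_0}$. Outside $A_i$, the marginal of $\psi^{\{i\}}$ is that of $\psi^\emptyset$ conditioned on $X_{i,z}=1$. In particular the relative entropies are finite. The corresponding difference for $X_{i,z}=0$ is nonnegative, so (Q3) gives
\[
d_z\le r\,I(X_{i,z};M\mid BA_0).
\]
The copies in $A_0$ of the rows other than $i$ can be erased by a unitary on $BA_0$. The copied part of row $i$ is classical once $A_i$ is traced out. So the last information equals $I(X_{i,z};M\mid B,X_{i,1},\dots,X_{i,z-1})$, evaluated in the run without $A_0$. That run does not depend on $z$. By the chain rule,
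\[
\sum_zd_z\le r\,I(X_i;M\mid B)\le2rS .
\]
The second term on the right of \eqref{eq:step} is the same quantity after the visit. Thus $\E_z|\Theta-\Theta'|\le C\sqrt{rS/N}$, and there are $rP$ visits.
\end{proof}

\subsection{Contractions that change slowly}

The next lemma uses a variational formula for relative entropy of the kind found by Kosaki \cite{Kos}. Its last part is in the spirit of the stability estimates of Carlen and Vershynina \cite{CV}.

\begin{lemma}\label{lem:contr}
To every register $A$ and unit vectors $\psi^0,\psi^1$ of a system containing $A$, one can assign a contraction $Z(A)=Z(A;\psi^0,\psi^1)$ on $A$ such that:
\begin{enumerate}
\item[(a)] If $\psi^0=\psi^1$, then $Z(A)\psi^0=\psi^0$.
\item[(b)] Applying the same unitary outside $A$ to both vectors leaves $Z(A)$ unchanged. Applying unitaries $U^0,U^1$ on $A$ to $\psi^0,\psi^1$ changes it to $U^1Z(A)(U^0)^{-1}$.
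\item[(c)] Let the system be $AMB$. Write $D_B$ for the relative entropy of the marginal of $\psi^1$ on $B$ with respect to that of $\psi^0$, and define $D_{MB}$ likewise. If $D_{MB}<\infty$, then
\[
\|(Z(A)-Z(AM))\psi^0\|^2\le C\,(D_{MB}-D_B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s>0$, let $Q_s(A)$ be the minimum of
\begin{equation}\label{eq:quad}
\|Z\psi^0-\psi^1\|^2+s\|Z^*\psi^1-\psi^0\|^2
\end{equation}
over all operators $Z$ on $A$. Let $Z_s(A)$ be the minimizer of least Hilbert--Schmidt norm. Let $\omega$ be the probability density on $[-1,1]$ proportional to $(1-|\sigma|)/\cosh(\sigma/2)$, and put
\[
Z(A)=\int Z_{e^\sigma}(A)\,\omega(\sigma)\,d\sigma .
\]
Parts (a) and (b) hold for each $Z_s(A)$, and hence for $Z(A)$.

Take Schmidt decompositions $\psi^0=\sum_a\sqrt{\lambda_a}\,e_a\otimes u_a$ and $\psi^1=\sum_b\sqrt{\nu_b}\,e_b'\otimes u_b'$, with $e_a,e_b'$ in $A$. The matrix $c_{ba}=\ip{u_b'}{u_a}$ is a contraction. Extend the $e_a$ and the $e'_b$ to bases, with zero coefficients, and write $Z_{ba}=\ip{e_b'}{Ze_a}$. Then \eqref{eq:quad} equals
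\[
1+s+\sum_{a,b}(\lambda_a+s\nu_b)|Z_{ba}|^2-2(1+s)\,\mathrm{Re}\sum_{a,b}\sqrt{\lambda_a\nu_b}\,Z_{ba}c_{ba}.
\]
So the entries of $Z_s(A)$ vanish when $\lambda_a\nu_b=0$. The others are
\[
\bar c_{ba}\,\frac{(1+s)\sqrt{\lambda_a\nu_b}}{\lambda_a+s\nu_b}=\bar c_{ba}\,\frac{\cosh(\sigma/2)}{\cosh((x-\sigma)/2)},\qquad s=e^\sigma,\quad x=\ln\frac{\lambda_a}{\nu_b}.
\]
The corresponding entries of $Z(A)$ are $\bar c_{ba}K(x)$. Here $K(0)=1$, and $K$ is a positive multiple of the convolution of $\max\{1-|x|,0\}$ with $1/\cosh(x/2)$. Both functions have nonnegative Fourier transforms, so $K(x)=\E\, e^{\mathrm{i}\tau x}$ for a real random variable $\tau$. Hence $Z(A)$ is an average of the contractions $(\nu_b^{-\mathrm{i}\tau}\bar c_{ba}\lambda_a^{\mathrm{i}\tau})$, and is a contraction.

For (c), finiteness of $D_{MB}$ gives $\sum_a|c_{ba}|^2=1$ for each $b$, where the sums now run over positive coefficients only. Substituting the minimizer, we get
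\[
Q_s(A)=\sum_{a,b}\nu_b|c_{ba}|^2\,\frac{s(1+s)(\nu_b-\lambda_a)}{\lambda_a+s\nu_b},
\]
\[
\int_0^\infty\frac{Q_s(A)\,ds}{s(1+s)^2}=\sum_{a,b}\nu_b|c_{ba}|^2\ln\frac{\nu_b}{\lambda_a}=D_{MB}.
\]
The same integral for $AM$ equals $D_B$.

Minimizing \eqref{eq:quad} is an orthogonal projection onto the real subspace of the pairs $(Z\psi^0,\sqrt sZ^*\psi^1)$. The subspace for $A$ lies in the one for $AM$. By Pythagoras,
\[
\|(Z_s(A)-Z_s(AM))\psi^0\|^2\le Q_s(A)-Q_s(AM)\qquad\text{for all }s>0 .
\]
Average over $\omega$ and use convexity. Since $\omega$ is bounded and confines $s$ to $[1/e,e]$, the average of the right side is at most $C(D_{MB}-D_B)$.
\end{proof}

\subsection{Quantum pick-and-drop sampling}

We now show that the gaps in Section \ref{sec:gaps} are needed. The algorithm combines the dropping rule from the example in \cite{BO} with repeated small rotations, as in interaction-free measurement \cite{Kwi}.

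\begin{theorem}\label{thm:example}
Let $f\ge1$ be an integer and let $r\ge2(f+1)$. Suppose that a stream over $[n]$ consists of $r$ rows of length $t$, with $rt\le n$, and that one of the following holds.
\begin{itemize}
\item Case 1: every frequency is at most $f$.
\item Case 2: some $z$ occurs exactly once in each row, and every other frequency is at most $f$.
\end{itemize}
Then the case can be determined in $P$ forward passes, with error at most $1/3$, using
\[
O\Big(\Big(\frac{tf^2}{r^2P^2}+\log(nP)\Big)\log n\Big)\quad\text{qubits.}
\]
\end{theorem}

\begin{proof}
Regard the passes as one sequence of $rP$ rows. Put $q=rP-f-1\ge rP/2$ and $\theta=\pi/(2q)$. We first ignore the space bound and give each element a register with basis $\ket{absent},\ket{old},\ket{new}$, initially $\ket{absent}$. During the first $q$ rows we do the following.
\begin{itemize}
\item \emph{Pick.} On reading an element, apply to its register the unitary
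\begin{align*}
\ket{absent}&\mapsto\cos\theta\ket{absent}+\sin\theta\ket{new},\\
\ket{old}&\mapsto-\sin\theta\ket{absent}+\cos\theta\ket{new},\qquad\ket{new}\mapsto\ket{old}.
\end{align*}
\item \emph{Drop.} At the end of a row, measure whether each register is old, and reset those that are to absent. Then exchange the labels new and old.
\end{itemize}
After row $q$, measure which elements are present, that is, not absent. Count them in the last $f+1$ rows, and answer ``Case 2'' if and only if some count exceeds $f$. This never happens in Case 1. In Case 2, the register of $z$ after $i\le q$ rows is $\cos(i\theta)\ket{absent}+\sin(i\theta)\ket{old}$, so $z$ is found.

An element of frequency at most $f$ misses some row, and is absent after that row in every pass. Each pick adds at most $\theta$ to the square root of its probability of being present. So this probability never exceeds $f^2\theta^2$. It is zero unless the element was read in the current or the previous row. The registers are independent, and the expected number of present elements is at most $\beta=1+2tf^2\theta^2$. Put $w=\lceil6\beta+2\log_2(6nP)\rceil$. By the Chernoff bound, at any given moment the probability that $w$ or more elements are present is at most $2^{-w}\le(6nP)^{-2}$.

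Now make each pick coherently conditional on fewer than $w$ \emph{other} elements being present. On the purified state of the original algorithm, this changes the result of one pick by at most $1/(3nP)$ in norm. The total change is at most $1/3$. The modified algorithm stays in the subspace with at most $w$ present elements, which has dimension at most $(2n+1)^w$. The final counters also fit in $O(w\log n)$ bits.
\end{proof}

For $f=1$ and $r=\lceil n^{1/k}\rceil$, this is the promise problem of \cite{BO}, and the space is $\tilde O(1+n^{1-3/k}/P^2)$. For $k=3$, one pass and $O(\log^2n)$ qubits suffice.

\section{The Streaming Lower Bound}

Let $n$ be large, $N=\lfloor n/5\rfloor$, $r\le\sqrt N$ and $t=\lceil2N/r\rceil+1$. We turn $X$ or $X^{z,T}$ into a stream with $r$ rows of length $t$. Row $i$ lists the elements of the $i$-th set, truncated to $t$ elements if necessary. Each empty cell is filled with an element larger than $N$ that is reserved for that cell. Since $rt\le4N$, this is a stream over $[n]$ of a fixed length at most $n$. On such streams, a streaming algorithm is a row algorithm with the same $S$ and $P$.

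\begin{fact}\label{fact:stream}
There is a constant $c_k\ge1$ such that the following hold. The stream of $X$ has $F_k\le c_kn$ with probability at least $0.99$. For all $z$ and $T$, with probability at least $0.98$ the stream of $X^{z,T}$ has $f_z\ge|T|$ and $\sum_{l\ne z}f_l^k\le c_kn$.
\end{fact}

\begin{proof}
A column sum $\xi$ of $X$ satisfies $\E\,e^\xi\le e^{e-1}$, so $\E\,\xi^k$ is bounded in terms of $k$. The reserved elements contribute at most $n$. By Markov's inequality, each of the two bounds by $c_kn$ holds with probability at least $0.99$. By the Chernoff bound, some row is truncated with probability at most $re^{-N/(3r)}\le0.01$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k>2$ be a constant and let $\alpha\ge1$. Suppose that a quantum algorithm with $S$ qubits makes $P$ passes and, on every insertion-only stream over $[n]$ of length at most $n$, outputs a number in $[F_k,\alpha F_k]$ with probability at least $2/3$. Then
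\[
S=\Omega\left(\frac{n^{1-2/k}}{\alpha^{2/k}P^3\log^3n}+\frac{n^{1-3/k}}{\alpha^{3/k}P^2}\right),
\]
where the implied constant depends only on $k$. The same bound, with $\alpha=1$, holds for an algorithm that outputs the heavy element with probability at least $2/3$ whenever there is one.
\end{theorem}

\begin{proof}
Let $r$ be the least power of two with $(r/2)^k>100\alpha c_kn$, so that $r=\Theta((\alpha n)^{1/k})$. If $r>\sqrt N$, the claimed bound is $O(1)$ and there is nothing to prove. Otherwise let $T$ be either the random set of Theorem \ref{thm:gaps} or $[r]$. By Fact \ref{fact:stream}, with probability at least $0.97$ the element $z$ is heavy in the stream of $X^{z,T}$ and $F_k>\alpha c_kn$.

For approximation, test whether the output exceeds $\alpha c_kn$. For finding a heavy element, test whether the output is $z$. On $X^{z,T}$, the test accepts with probability at least $0.97\cdot2/3$. On $X$, it accepts with probability at most $1/3+0.01$ in the first case, and at most $1/N$ on average over $z$ in the second. In both cases the difference is at least $0.3$. By (Q2) and concavity,
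\[
\E_{z,T}\big[1-\Fid(\rho,\rho^{z,T})\big]\ge0.045 .
\]
Theorem \ref{thm:gaps} now gives $S=\Omega(N/(r^2P^3L^3))$, where $L\le\log_2n$, and Theorem \ref{thm:all} gives $S=\Omega(N/(r^3P^2))$. Substituting the value of $r$ completes the proof.
\end{proof}

\end{document}
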